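\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\per}{\operatorname{per}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}

\title{Pure Differential Privacy in the Adaptive Shuffle Model:\\ Amplification by Learned Decoys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shuffling makes $n$ locally private reports much more private as a collection, but the gain is either approximate or confined to moderate R\'enyi orders. With a fixed randomizer and one message per user this is unavoidable: the pure privacy parameter stays at the local budget $\epsilon_0$. We show that it can be avoided when users speak once each, in a secret random order, and see the earlier messages.

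Take any adaptive $\epsilon_0$-locally private protocol on a finite domain $\D$. With probability $\gamma$, let each user answer for a decoy record drawn from a public distribution that is learned from the earlier messages. Firstly, for fixed $\gamma$ and $n/(e^{\epsilon_0}\log|\D|)\to\infty$, the whole transcript is \emph{purely} $\epsilon$-differentially private with
\[
e^\epsilon=1+(1-\gamma)/\gamma^2+o(1),
\]
however large $\epsilon_0$ is. Its R\'enyi divergence is $O_\gamma(\lambda e^{\epsilon_0}/n)$ at every order $\lambda$. Secondly, as $\epsilon_0\to\infty$, no rule for choosing decoys has a smaller worst-case constant, and on large domains a population of order $e^{\epsilon_0}\log|\D|$ is necessary. Furthermore, for $\epsilon\le1$, we show that the optimal pure-privacy error for learning a distribution on $k$ symbols in this model is $\Theta(\min\{1,\sqrt{k/(\epsilon n)}\})$, and we detect heavy hitters at the central-model threshold $O(\epsilon^{-1}\log|\D|)$. Non-adaptive single-message protocols can do neither. The proof combines an inequality for permanents with a regret bound that holds for every transcript.
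\end{abstract}

\noindent\textbf{Index Terms:} Pure Differential Privacy, R\'enyi Differential Privacy, Shuffle Model, Privacy Amplification, Permanents, Online Learning

\section{Introduction}

Pure Differential Privacy (DP) \cite{DMNS} bounds the likelihood ratio of every possible output. It is the limit $\lambda\to\infty$ of R\'enyi Differential Privacy (RDP) \cite{Mironov}, and it has no failure probability $\delta$. It is also the form of guarantee that users begin with under Local Differential Privacy (LDP).

The shuffle model \cite{CSUZZ,EFMRTT} improves on LDP by hiding who sent which report. Amplification theorems measure the improvement in approximate DP \cite{EFMRTT,BBGN,FMT21} and in RDP \cite{Girgis,FMT23}, and recent work gives finer asymptotics for particular randomizers \cite{TL,Shvets}. Several of these theorems cover the \emph{shuffled adaptive process}, in which each randomizer may depend on the earlier messages. For this process, Chen, Cao and Ge \cite{CCG} used a normal approximation to propose the RDP bound $2\lambda e^{\epsilon_0}/(n-1)$ for all $\lambda\ge2$, with no restriction on $\epsilon_0$.

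However, amplification disappears at large orders. Balcer and Cheu \cite{BC} showed that shuffling the outputs of one fixed randomizer does not improve its pure privacy parameter at all. Protocols that achieve pure DP by shuffling have therefore used several messages per user \cite{GGKMPV,GKM}. One can also query only a few of the users and appeal to subsampling \cite{KLNRS}, but for large $\epsilon_0$ this keeps only about $\epsilon e^{-\epsilon_0}n$ of them.

In this work, we use the adaptivity of the process to obtain pure amplification with one message per user. The obstruction in \cite{BC} is the transcript in which one revealing message occurs again and again. If some users send decoys, and the decoy distribution is learned from the transcript, then such repetition teaches the decoys to produce that message, and later copies reveal little. A regret bound makes this precise for \emph{every} sequence of messages, so no exceptional event is needed. We determine the best privacy level that decoys can give and the population size that they require. Table~\ref{tab} compares the results.

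\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|l|}
\hline
Method & Change to protocol & RDP bound $O(\lambda e^{\epsilon_0}/n)$ & Pure parameter\\ \hline
Feldman et al.\ \cite{FMT23} & none & for $\lambda=O(n/(\epsilon_0e^{\epsilon_0}))$ & $\epsilon_0$\\ \hline
Chen et al.\ \cite{CCG} & none & as a normal approximation & $\epsilon_0$\\ \hline
This work & decoys at rate $\gamma$ & for all $\lambda>1$ & $\log\big(1+\frac{1-\gamma}{\gamma^2}\big)+o(1)$\\ \hline
\end{tabular}
\caption{Guarantees for the shuffled adaptive process. The last row assumes a finite domain, a fixed $\gamma\in(0,1)$ and $n/(e^{\epsilon_0}\log|\D|)\to\infty$.}
\label{tab}
\end{table}

Several ingredients come from earlier work. Splitting off an input-independent part of a randomizer is the privacy blanket of Balle et al.\ \cite{BBGN}. Keeping a separate account for each possible record follows the individual filters of Feldman and Zrnic \cite{FZ}. Our learning rule is the Soft-Bayes update \cite{OLL}, analyzed as in \cite{CMS}, and Lemma~\ref{lem:barrier} is a scalar form of the barrier argument of \cite{BSS}. Estimating permanents by matrix scaling and the van der Waerden and Br\`egman inequalities is a standard technique \cite{Barvinok}. To our knowledge, the reduction of pure shuffle privacy to a regret bound is new, as are the amplification bounds that follow from it.

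\section{Preliminaries and Notations}

Records lie in a finite domain $\D$ of size $d\ge2$. Two datasets in $\D^n$ are neighbors if they differ in one record. Logarithms are natural, and we write $K=e^{\epsilon_0}$. Message spaces are countable; for continuous messages, read probabilities as densities. Proofs are in the appendix.

\begin{definition}[Pure DP]
A mechanism with output laws $P_X$ is $\epsilon$-DP if $P_X(z)\le e^\epsilon P_{X'}(z)$ for all neighbors $X,X'$ and all outputs $z$. A randomizer of one record is $\epsilon_0$-LDP if this holds with $n=1$ and $\epsilon=\epsilon_0$.
\end{definition}

\begin{definition}[RDP]
For $\lambda>1$, let $D^\lambda(P\|Q)=\frac1{\lambda-1}\log\E_Q[(P/Q)^\lambda]$. A mechanism is $(\lambda,\epsilon)$-RDP if $D^\lambda(P_X\|P_{X'})\le\epsilon$ for all neighbors.
\end{definition}

We use the model of \cite{EFMRTT,FMT21,CCG}. A \emph{shuffled adaptive process} draws a secret uniform permutation $\pi$ of $[n]=\{1,\dots,n\}$. For $i=1,\dots,n$ it publishes $z_i=\mathcal R^{(i)}(z_{1:i-1},x_{\pi(i)})$. Privacy always refers to the whole transcript $z=z_{1:n}$. The process is \emph{$\epsilon_0$-LDP} if every $\mathcal R^{(i)}(z_{1:i-1},\cdot)$ is. It is \emph{non-adaptive} if the randomizers ignore the history, although they may depend on $i$. A \emph{silent} user sends a fixed symbol.

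We write $R_i(y|x)$ for the probability that $\mathcal R^{(i)}(z_{1:i-1},x)=y$, leaving the history implicit. For a distribution $\mu$ on $\D$, let $R_i(y|\mu)=\sum_x\mu(x)R_i(y|x)$.

\begin{proposition}[Balcer and Cheu \cite{BC}]\label{prop:BC}
If all users apply the same history-independent randomizer, then the shuffled process is $\epsilon$-DP only if that randomizer is $\epsilon$-LDP.
\end{proposition}

To get past Proposition~\ref{prop:BC}, we study one transcript at a time. Summing over $\pi$ gives
\begin{equation}\label{eq:per}
P_X(z)=\frac1{n!}\per\big(R_i(z_i|x_u)\big)_{u,i\in[n]},
\end{equation}
where $\per$ denotes the permanent. Pure privacy thus asks how much a permanent can change when one row is replaced.

\section{Privacy Amplification by Shuffling Based on Permanents}

\subsection{The Transcript-Wise Bound for the Shuffle Model}

\begin{theorem}\label{thm:load}
Fix a shuffled adaptive process and a transcript $z$. Suppose that there are numbers $\kappa_i>0$ and $b_i(x)\ge0$ such that, for all $x\in\D$,
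\[
R_i(z_i|x)=\kappa_i\big(1+b_i(x)\big)\quad(i\in[n]),\qquad \sum_{i=1}^nb_i(x)\le\beta n .
\]
Let $X,X'$ be neighbors.
\begin{enumerate}
\item[(a)] If $\beta<1$, then $P_X(z)/P_{X'}(z)\le1/(1-\beta)$.
\item[(b)] Suppose that $1+b_i(x)\le M$ for all $i,x$. Let $s$ be a positive integer with $2M(1+\beta)s\le n$ and $\zeta:=\sqrt{6(1+\beta)\log(es)/s}\le\frac12$. Then
\[
P_X(z)/P_{X'}(z)\le1+\beta(1+\beta)(1+3\zeta).
\]
\end{enumerate}
\end{theorem}

We call $\sum_ib_i(x)$ the \emph{load} of $x$. It is computed from the transcript alone, while the conclusion holds for every dataset. Single messages may be very revealing, provided that they do not all point to the same record.

The restrictions in the two parts are needed. Suppose that $b_i(x_u)=\beta n\one[i=u]$ and that the replacement record has load zero. Expanding \eqref{eq:per} gives the ratio $n/(n-\E[N\mid N\le n])$, where $N$ is Poisson with mean $\beta n$. As $n\to\infty$, this tends to $1/(1-\beta)$ if $\beta<1$ and to infinity otherwise.

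\subsection{The Asymptotic Pure DP Bound for the Shuffle Model}

\begin{definition}[Decoy rule]
A decoy rule assigns to each history $z_{1:i-1}$ a distribution $\omega_i$ on messages. Running a process with this rule at rate $\gamma\in(0,1)$ replaces $R_i$ by
\[
\tilde R_i(\cdot|x)=\gamma\,\omega_i+(1-\gamma)R_i(\cdot|x).
\]
\end{definition}

If the original process is $\epsilon_0$-LDP, then so is the modified one, so its local guarantee is kept. Algorithm~\ref{alg} gives our rule. After each message, it moves the public distribution $w_i$ a small step towards its Bayes posterior.

\begin{algorithm}[ht]
\caption{The shuffled adaptive process with learned decoys}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\epsilon_0$-LDP randomizers $\mathcal R^{(1)},\dots,\mathcal R^{(m)}$ with $m\le n$; a rate $\gamma\in(0,1)$
\STATE Set $\rho=K\log d/m$ and $\eta=\min\{\sqrt\rho,1/2\}/K$. Let $w_1$ be uniform on $\D$.
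\STATE Draw a secret uniform permutation $\pi$ of $[n]$.
\FOR{$i=1,\dots,m$}
\STATE With probability $\gamma$, user $\pi(i)$ privately draws $\tilde x\sim w_i$. Otherwise $\tilde x=x_{\pi(i)}$.
\STATE The user publishes $z_i=\mathcal R^{(i)}(z_{1:i-1},\tilde x)$.
\STATE For $x\in\D$, set $r_i(x)=R_i(z_i|x)/R_i(z_i|w_i)$ and $w_{i+1}(x)=w_i(x)\big(1-\eta+\eta r_i(x)\big)$.
\ENDFOR
\STATE The remaining $n-m$ users are silent.
\end{algorithmic}
\end{algorithm}

Here $\omega_i=R_i(\cdot|w_i)$, so
\begin{equation}\label{eq:decomp}
\tilde R_i(z_i|x)=\gamma\,\omega_i(z_i)\Big(1+\frac{1-\gamma}{\gamma}\,r_i(x)\Big).
\end{equation}
The load of $x$ is therefore proportional to $\sum_ir_i(x)$, and this is the sum that the learning rule controls.

\begin{lemma}\label{lem:regret}
For every possible transcript of Algorithm~\ref{alg} and every $x\in\D$, the sum $\sum_{i\le m}r_i(x)$ is at most $m(1+4\sqrt\rho)$ if $\rho\le\frac14$, and at most $m(2+4\rho)$ otherwise.
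\end{lemma}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} with $m=n$, so that $\rho=e^{\epsilon_0}\log d/n$. If $\rho\le\frac14$ and $\Delta:=\sqrt{\gamma^{-3}\rho\log(1/\rho)}\le\frac1{36}$, then the transcript is $\epsilon$-DP with
\[
e^\epsilon=1+\frac{1-\gamma}{\gamma^2}\,(1+80\Delta).
\]
\end{theorem}

For example, at $\gamma=\frac12$ the bound tends to $\epsilon=\log3$ as $\rho\to0$, even if $\epsilon_0\to\infty$. The pure bound also removes the restriction on the R\'enyi order.

\begin{corollary}\label{cor:rdp}
Under the hypotheses of Theorem~\ref{thm:main}, the transcript is $(\lambda,C_\gamma\lambda e^{\epsilon_0}/n)$-RDP for every $\lambda>1$, where $C_\gamma$ depends only on $\gamma$.
\end{corollary}

A small $\epsilon$ is obtained by querying order $\epsilon n$ users. Since Lemma~\ref{lem:regret} holds for all transcripts, the guarantee survives dishonest users.

\begin{corollary}\label{cor:small}
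Let $0<\epsilon\le1$, $\gamma=\frac12$ and $4e^{\epsilon_0}\log d\le m\le\epsilon n/12$. Then Algorithm~\ref{alg} is $\epsilon$-DP. This remains true for the honest users if a coalition of at most $n/2$ users, fixed in advance, discloses its positions and sends arbitrary messages from the supports of the current randomizers.
\end{corollary}

When $\epsilon_0$ is small, a stopping rule suffices and no decoys are needed.

\begin{theorem}\label{thm:stop}
Let $\epsilon_0\le1$ and $\xi\in(0,1)$. Every $\epsilon_0$-LDP shuffled adaptive process has a public stopping rule, after which all users are silent, with the following properties. On each dataset it is triggered with probability at most $\xi$. The stopped process is $\epsilon$-DP with
\[
\epsilon=O\Big(\epsilon_0^2+\epsilon_0\sqrt{\log(2d/\xi)/n}\Big).
\]
For binary randomized response, any stopping rule that lets some transcript run to the end has $\epsilon\ge\log\cosh\epsilon_0=\Omega(\epsilon_0^2)$.
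\end{theorem}

\subsection{Comparison with Lower Bounds and Earlier RDP Bounds}

\begin{theorem}\label{thm:lower}
Fix $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $\epsilon_0>0$, $k=\lceil\sqrt K\rceil$ and $\gamma'=\gamma+(1-\gamma)\frac{k+1}{K+k}$. Let all $n$ users run $\epsilon_0$-LDP randomized response on $k+1$ symbols. For every $n$ and every decoy rule of rate $\gamma$, $\epsilon$-DP requires
\[
e^\epsilon\ge1+\frac{1-\gamma'}{\gamma'(\gamma'+1/k)} .
\]
The right side tends to $1+(1-\gamma)/\gamma^2$ as $\epsilon_0\to\infty$.
\item[(b)] Let $K$ be an integer, $2\le A\le K-1\le n$, $d\ge n^4$ and $K\log d/n\ge9A\log(2A)$. There is an $\epsilon_0$-LDP process on a domain of size $d$ for which, under every decoy rule of rate $\gamma$, $\epsilon$-DP requires $e^\epsilon\ge(1-\gamma)A/2$.
\end{enumerate}
\end{theorem}

By part (a), the constant in Theorem~\ref{thm:main} is optimal among decoy rules. Part (b) locates the population threshold. Let $K\to\infty$ through integers, with $K\le n$ and $d\ge n^4$. If $\rho=K\log d/n\to\infty$, then no decoy rule keeps $\epsilon$ bounded for all processes. If $\rho$ is bounded, then $n/K\to\infty$, and Lemma~\ref{lem:regret} with Theorem~\ref{thm:load}(b) shows that Algorithm~\ref{alg} does.

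Corollary~\ref{cor:rdp} is false without decoys. Take binary randomized response with $X=(0,\dots,0)$ and $X'=(1,0,\dots,0)$. The all-zero transcript has likelihood ratio $K$ and $P_X$-probability at least $e^{-n/K}$. Hence
\[
D^\lambda(P_X\|P_{X'})\ge\epsilon_0-\frac{n}{K(\lambda-1)}.
\]
For $n\ge\epsilon_0K$ and $\lambda=1+2n/(\epsilon_0K)$, this is at least $\epsilon_0/2$, whereas $\lambda K/n\le3/\epsilon_0$. So the restriction on $\lambda$ in \cite{FMT23} cannot simply be dropped, and the approximation in \cite{CCG} is not uniform in $\lambda$ and $\epsilon_0$. With learned decoys, their rate holds at all orders, up to the constant $C_\gamma$.

\section{Applications}

Consider first one pass of shuffled noisy SGD, with one record per step. Suppose that $g_i$ decodes the output of $\mathcal R^{(i)}$ into an unbiased gradient estimate, with second moment at most $\sigma^2$ for every record. Since $\omega_i$ is public, the analyst can use
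\[
\hat g_i=\frac{g_i(z_i)-\gamma\,\E_{y\sim\omega_i}g_i(y)}{1-\gamma}.
\]
This estimate is still unbiased, and its variance is at most $\sigma^2/(1-\gamma)^2$. The iterates are functions of the transcript, so Theorem~\ref{thm:main} and Corollary~\ref{cor:rdp} cover the whole trajectory. The same correction applies to any unbiased local estimator.

For two basic tasks, Theorem~\ref{thm:load} gives rates that are optimal among \emph{all} shuffled adaptive processes. In the first protocol, each user who speaks sends the true record in the clear with probability $\frac12$.

\begin{theorem}\label{thm:dist}
Let $k\ge2$ and $0<\epsilon\le1$, and let the records be independent samples from an unknown distribution on $[k]$. The minimax expected $\ell_1$ error of estimating this distribution from an $\epsilon$-DP shuffled adaptive process is
\[
\Theta\Big(\min\big\{1,\sqrt{k/(\epsilon n)}\big\}\Big).
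\]
For non-adaptive processes it is $\Omega(\min\{1,k/\sqrt{\epsilon n}\})$.
\end{theorem}

At constant $\epsilon$, this is the rate of estimation without privacy.

For the second task, say that a mechanism \emph{detects heavy hitters at threshold $N$} with failure probability $\xi$ if it has the following property. On every dataset, with probability at least $1-\xi$, it lists every record held by at least $N$ users and no record held by none.

\begin{theorem}\label{thm:hh}
Let $0<\epsilon\le1$ and $0<\xi\le\frac14$. There is an $\epsilon$-DP shuffled adaptive process that detects heavy hitters at threshold $900\,\epsilon^{-1}\log(d/\xi)$. For an integer threshold $1\le N\le n$, every $\epsilon$-DP mechanism, even a central one, needs $N\ge\epsilon^{-1}\log((1-\xi)(d-1))$. A non-adaptive $\epsilon$-DP shuffled process needs $N=\Omega(\min\{n,\sqrt{n/\epsilon}\})$.
\end{theorem}

\section{Conclusion}

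Shuffling can amplify pure privacy with one message per user, once the protocol is allowed to react to earlier messages. Learned decoys attain the best worst-case constant available to any decoy rule, and they give the Gaussian R\'enyi rate at all orders. The results require sequential anonymous access and a history that all users see consistently. Algorithm~\ref{alg} also takes time proportional to $|\D|$ per message. We leave open whether the general guarantee can be obtained efficiently or in few rounds.

\appendix
\section{Appendix}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

We begin with three classical results on permanents. All are proved in \cite[Chapter 3]{Barvinok}.

\begin{fact}[Sinkhorn]\label{f:sink}
A square matrix with positive entries can be made doubly stochastic by multiplying its rows and columns by positive numbers.
\end{fact}

\begin{fact}[Egorychev, Falikman]\label{f:vdw}
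An $n\times n$ doubly stochastic matrix has permanent at least $n!/n^n\ge e^{-n}$.
\end{fact}

\begin{fact}[Br\`egman]\label{f:breg}
An $n\times n$ zero-one matrix with $s$ ones in each column has permanent at most $(s!)^{n/s}$.
\end{fact}

We also use the Chernoff bounds $\Prb(Y\le\E Y/2)\le e^{-\E Y/8}$ and $\Prb(Y\ge t)\le2^{-t}$ for $t\ge6\E Y$. They hold for binomial $Y$, and the moment generating function bounds behind them remain valid under sampling without replacement \cite{Hoeffding}.

The lower bounds for shuffled processes rest on the next two lemmas. A transcript is \emph{possible} if it has positive probability under some dataset. We write $\delta_x$ for the point mass at $x$.

\begin{lemma}\label{lem:nec}
Let a shuffled adaptive process be $\epsilon$-DP, and let $z$ be a possible transcript. Then $R_i(z_i|x)>0$ for all $i,x$. For all distributions $\nu,\nu',\mu$ on $\D$,
\[
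\sum_i\frac{R_i(z_i|\nu)}{R_i(z_i|\mu)}\le e^\epsilon\sum_i\frac{R_i(z_i|\nu')}{R_i(z_i|\mu)} .
\]
\end{lemma}
\begin{proof}
Under pure DP all datasets give the same support. Applying this to the constant datasets proves positivity. If one record is drawn from $\nu$ and the others independently from $\mu$, then $z$ has probability
\[
\frac1n\sum_i\frac{R_i(z_i|\nu)}{R_i(z_i|\mu)}\prod_jR_j(z_j|\mu).
\]
Now average the DP inequality over the common records and over independent draws from $\nu$ and $\nu'$.
\end{proof}

\begin{lemma}\label{lem:second}
Let a shuffled adaptive process be $\epsilon$-DP with $\epsilon\le1$. Draw the records independently from $\mu$, and put $h_i(x)=R_i(z_i|x)/R_i(z_i|\mu)$. Then $\E\sum_i(h_i(x)-1)^2\le4\epsilon n/\mu(x)$. If the process is non-adaptive, then $\E\sum_i(h_i(x)-1)^2\le2\epsilon n$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:nec} to the triples $(\delta_x,\mu,\mu)$ and $(\mu,\delta_x,\delta_x)$. This gives $\sum_ih_i\le e^\epsilon n$ and $\sum_i1/h_i\le e^\epsilon n$, where $h_i=h_i(x)$. Hence
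\[
\sum_i\frac{(h_i-1)^2}{h_i}\le2(e^\epsilon-1)n\le4\epsilon n .
\]
The first claim follows because $h_i\le1/\mu(x)$.

For a non-adaptive process the possible transcripts form a product set, so $\sum_i\sup_{z_i}h_i\le e^\epsilon n$. Since $\E h_i=1$, we have $\E(h_i-1)^2\le\sup h_i-1$. Summing over $i$ proves the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:load}}

Assume that the datasets differ in the first record. Let $J$ be the all-ones matrix, let $B_{ui}=b_i(x_u)$, and let $B^0$ be $B$ with its first row set to zero. The factors $\kappa_i$ cancel in the likelihood ratio, and the permanent of a nonnegative matrix is monotone in its entries. So \eqref{eq:per} gives
\[
\frac{P_X(z)}{P_{X'}(z)}\le\frac{\per(J+B)}{\per(J+B^0)} .
\]
A \emph{matching} assigns some of the rows $2,\dots,n$ to distinct columns. Its weight is the product of the corresponding entries of $B$. Let $a_k$ be the total weight of the matchings of size $k$. Expanding the permanent gives
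\begin{equation}\label{eq:gen}
\per(tJ+B^0)=\sum_{k=0}^{n-1}a_k\,(n-k)!\,t^{n-k}.
\end{equation}
Each additional term of $\per(J+B)$ consists of a matching, an entry $B_{1i}$ in an unused column, and an arrangement of the remaining rows. The first row of $B$ sums to at most $\beta n$, so these terms total at most $\beta n\sum_ka_k(n-k-1)!$.

Define a random integer $L\ge1$ by $\Prb(L=n-k)\propto a_k(n-k)!$. We have shown that
\begin{equation}\label{eq:L}
P_X(z)/P_{X'}(z)\le1+\beta n\,\E[1/L].
\end{equation}

\medskip\noindent\emph{Part (a).}
A matching of size $k+1$ arises in $k+1$ ways by extending one of size $k$. There are $n-1-k$ rows available for the extension, each with sum at most $\beta n$. Thus $(k+1)a_{k+1}\le(n-1-k)\beta n\,a_k$. With $y_k=a_k(n-1-k)!$, this reads $(k+1)y_{k+1}\le\beta n\,y_k$ for $k\le n-2$. Summing gives $\sum_kky_k\le\beta n\sum_ky_k$, and so
\[
\E[1/L]=\frac{\sum_ky_k}{\sum_k(n-k)y_k}\le\frac1{(1-\beta)n}.
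\]
Substituting in \eqref{eq:L} proves (a).

\medskip\noindent\emph{Part (b).}
Put $h=n/(1+\beta)$ and $g=n\log(es)/s$. By Fact~\ref{f:sink}, there are $c_u>0$ with $\sum_uc_u=1$ for which the matrix
\[
Q_{ui}=\frac{c_u(1+B^0_{ui})}{v_i},\qquad v_i=\sum_uc_u(1+B^0_{ui})\ge1,
\]
is doubly stochastic. We have $\sum_iv_i\le(1+\beta)n$, so $\sum_i1/v_i\ge h$ by the Cauchy--Schwarz inequality. Since row $u$ of $Q$ sums to one, $c_u\le1/h$. Consequently $Q_{ui}\le M/h\le1/(2s)$.

Let $t=1-\zeta\ge\frac12$ and $Q^t_{ui}=c_u(t+B^0_{ui})/v_i\le Q_{ui}$. By \eqref{eq:gen}, $\E[t^L]=\per Q^t/\per Q$. Column $i$ of $Q^t$ sums to $1-\zeta/v_i\ge\frac12$. After division by its sum, it is a probability vector with entries at most $1/s$. Such a vector is a convex combination of uniform distributions on $s$-element sets. The permanent is linear in each column, so Fact~\ref{f:breg} and the bound $s!\le es(s/e)^s$ give
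\[
\per Q^t\le\frac{(s!)^{n/s}}{s^n}\prod_i\Big(1-\frac\zeta{v_i}\Big)\le e^{g-n-\zeta h}.
\]
By Fact~\ref{f:vdw}, $\E[t^L]\le e^{g-\zeta h}$. We now use Markov's inequality, the bound $-t\log t\le\zeta-\zeta^2/2$, and the identity $\zeta^2h=6g$:
\[
\Prb(L\le th)\le t^{-th}e^{g-\zeta h}\le e^{g-\zeta^2h/2}=e^{-2g}.
\]
The function $\log(es)/s$ decreases on $s\ge1$, and $s\le n$, so $g\ge\log n$. Also $\zeta\ge1/n$ and $h\le n$. Hence $e^{-2g}\le\zeta/h$, and
\[
\E[1/L]\le\frac1{(1-\zeta)h}+\frac\zeta h\le\frac{1+3\zeta}h .
\]
Substituting in \eqref{eq:L} proves (b). \qed

\subsection{Proof of Lemma \ref{lem:regret}}

Since $\sum_xw_i(x)r_i(x)=1$, every $w_i$ is a probability distribution. Fix $x$, and write $r_i=r_i(x)$ and $S=\sum_{i\le m}r_i$. By LDP, $r_i\in[1/K,K]$, so $(r_i-1)^2\le Kr_i$. We have $w_{m+1}(x)\le1$, and $\log(1+t)\ge t-t^2$ for $t\ge-\frac12$. Therefore
\[
\log d\ge\sum_i\log\big(1+\eta(r_i-1)\big)\ge\eta(S-m)-\eta^2KS .
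\]
Thus $(1-\eta K)S\le m+(\log d)/\eta$. If $\rho\le\frac14$, this gives $S\le m\frac{1+\sqrt\rho}{1-\sqrt\rho}\le m(1+4\sqrt\rho)$. Otherwise it gives $S\le m(2+4\rho)$. \qed

\subsection{Proof of Theorem \ref{thm:main} and Its Corollaries}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:decomp} and Lemma~\ref{lem:regret}, every possible transcript satisfies the load and entry bounds of Theorem~\ref{thm:load} with
\[
\beta=\frac{1-\gamma}\gamma(1+4\sqrt\rho),\qquad M=\frac K\gamma .
\]
Note that $1+\beta\le(1+4\sqrt\rho)/\gamma\le3/\gamma$. Take $s=\lfloor\gamma^2/(9\rho)\rfloor$. Then
\[
2M(1+\beta)s\le\frac{2K}{3\rho}=\frac{2n}{3\log d}\le n .
\]
Since $\log(1/\rho)\ge1$, we have $\rho\le\gamma^3\Delta^2$. This implies $s\ge\gamma^2/(18\rho)\ge1$ and $\sqrt\rho\le\Delta$. Also $es\le1/\rho$. Hence $\zeta\le18\Delta\le\frac12$. By Theorem~\ref{thm:load}(b), the likelihood ratio is at most
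\[
1+\frac{1-\gamma}{\gamma^2}(1+4\Delta)^2(1+54\Delta)\le1+\frac{1-\gamma}{\gamma^2}(1+80\Delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rdp}]
Fix $x_2,\dots,x_n$. Let $P_x$ be the transcript law when user 1 holds $x$, and let $P_\bot$ be the law when user 1 always sends a decoy. In the notation of the proof of Theorem~\ref{thm:load},
\[
\Lambda_x:=\frac{P_x}{P_\bot}=\gamma\,\frac{\per(J+B)}{\per(J+B^0)} .
\]
The proofs above bound this ratio of permanents by $1+4/\gamma^2$. Hence $\gamma\le\Lambda_x\le5/\gamma$.

Work under $P_\bot$, and let $I$ be the set of positions at which decoys are sent. Then $|I|-1$ is binomial with parameters $n-1$ and $\gamma$. If the position $j$ of user 1 were revealed, the likelihood ratio would be $\gamma+(1-\gamma)r_j(x)$. Given $I$ and $z$, this position is uniform on $I$. Therefore
\[
V:=\Lambda_x-\Lambda_{x'}=(1-\gamma)\,\E[U\mid z],\qquad U=\frac1{|I|}\sum_{i\in I}\big(r_i(x)-r_i(x')\big).
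\]
Given $\pi$ and $I$, each $z_i$ with $i\in I$ is drawn from $\omega_i$. The summands of $U$ are then martingale differences, bounded by $K$, with conditional variance at most $2K$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\E[e^{tU}\mid I]\le\exp(2t^2K/|I|)$ whenever $|t|K\le|I|$.

We also have $|U|\le K$ and $\Prb(|I|<\gamma n/2)\le e^{-\gamma n/8}$. For $|t|\le\gamma n/(8K)$, Jensen's inequality therefore gives $\E e^{tV}\le\exp(4t^2K/(\gamma n))+1$. For larger $|t|$ we use the pure bound $|V|\le5/\gamma$. In both cases,
\[
\E e^{tV}\le2\exp\big(40t^2K/(\gamma^2n)\big).
\]
Let $Y=P_x/P_{x'}-1=V/\Lambda_{x'}$. Since $|Y|\le|V|/\gamma$ and $P_{x'}\le(5/\gamma)P_\bot$, Markov's inequality yields
\[
P_{x'}(|Y|>v)\le\frac{20}\gamma\exp\Big(-\frac{\gamma^4nv^2}{160K}\Big)\qquad(v>0).
\]
Under $P_{x'}$ the variable $Y$ has mean zero. A centered variable with these tails satisfies $\E e^{\lambda Y}\le\exp(C'_\gamma\lambda^2K/n)$ for all $\lambda$, where $C'_\gamma$ depends only on $\gamma$ \cite[Proposition 2.5.2]{Vershynin}. As $(1+Y)^\lambda\le e^{\lambda Y}$, we obtain $D^\lambda(P_x\|P_{x'})\le2C'_\gamma\lambda K/n$ for $\lambda\ge2$. Monotonicity of $D^\lambda$ covers $1<\lambda<2$, with $C_\gamma=4C'_\gamma$.
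\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:small}]
Here $\rho\le\frac14$. By Lemma~\ref{lem:regret}, every load is at most $3m\le\epsilon n/4$, whoever produced the messages. Silent positions contribute zero.

Condition on the coalition's positions and coins, which are independent of the data. The $n'\ge n/2$ honest users are uniformly arranged on the other positions. Up to a factor that does not depend on their records, the probability of a transcript is the corresponding $n'\times n'$ permanent. Deleting positions can only decrease loads. So Theorem~\ref{thm:load}(a) applies with $n'$ in place of $n$ and $\beta=\epsilon/2$. Finally, $1/(1-\epsilon/2)\le e^\epsilon$ for $\epsilon\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stop}}

Fix $x_0\in\D$ and put $f_i(x)=R_i(z_i|x)/R_i(z_i|x_0)-1$, so that $|f_i(x)|\le2\epsilon_0$. Stop after the first position $j$ at which
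\[
\max_x\Big|\sum_{i\le j}f_i(x)\Big|>\tau:=4n\epsilon_0^2+\epsilon_0\sqrt{8n\log(2d/\xi)} .
\]
Under $R_i(\cdot|x_0)$, the variable $f_i(x)$ has mean zero. Given $\pi$ and the past, its actual mean is therefore the mean of $f_i(x)f_i(x_{\pi(i)})$ under $R_i(\cdot|x_0)$. This is at most $4\epsilon_0^2$ in absolute value. The maximal Azuma--Hoeffding inequality and a union bound over $x$ show that the rule is triggered with probability at most $\xi$.

Silent positions have $f_i=0$. Thus every transcript of the stopped process satisfies $|\sum_if_i(x)|\le\tau+2\epsilon_0$ for all $x$.

Expand $\per(1+f_i(x_u))$ along its first row. As a function of $x_1$, the probability $P_X(z)$ is proportional to $1+\sum_ip_if_i(x_1)$, where $p$ is the probability vector proportional to the permanents of the minors. Two minors differ in only one column, so $p_i\le e^{2\epsilon_0}p_j$. Hence $|np_i-1|\le7\epsilon_0$, and
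\[
\Big|\sum_ip_if_i(x_1)\Big|\le\frac{\tau+2\epsilon_0}n+14\epsilon_0^2 .
\]
Since $1+\sum_ip_if_i(x_1)\ge e^{-1}$, taking logarithms proves the privacy bound.

For binary randomized response, apply Lemma~\ref{lem:nec} to a transcript with no silent user, using the triples $(\delta_0,\delta_1,\delta_1)$ and $(\delta_1,\delta_0,\delta_0)$. Adding the two inequalities gives $2n\cosh\epsilon_0\le2ne^\epsilon$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Part (a).}
Let the symbols be $0,1,\dots,k$. Randomized response sends a uniform symbol with probability $\frac{k+1}{K+k}$ and the input otherwise. With decoys, the message law is therefore
\[
\tilde R_i(y|x)=\gamma'\omega'_i(y)+(1-\gamma')\one[y=x],
\]
where $\omega'_i$ is a distribution that depends on the history and is positive on every symbol. Put $b=(1-\gamma')/\gamma'$.

Draw $x,z_1,\dots,z_n$ independently and uniformly from $[k]$, and let $\mu$ be uniform on $[k]\setminus\{x\}$. Lemma~\ref{lem:nec} with $\nu=\delta_x$ and $\nu'=\delta_0$ gives
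\begin{equation}\label{eq:low}
\sum_i\frac{\tilde R_i(z_i|x)-\tilde R_i(z_i|0)}{\tilde R_i(z_i|\mu)}\le(e^\epsilon-1)\sum_i\frac{\tilde R_i(z_i|0)}{\tilde R_i(z_i|\mu)} .
\end{equation}
Let $W_i=k\,\omega'_i(z_i)$. Then $\E W_i\le1$, and $x$ is independent of $(z_i,W_i)$.

The $i$th term on the left of \eqref{eq:low} equals $kb\,\one[z_i=x]/W_i$. Its mean is $b\,\E[1/W_i]\ge b$. The $i$th term of the sum on the right is at most $\one[z_i=x]+W_i/(W_i+b)$. By concavity, its mean is at most $1/k+1/(1+b)=1/k+\gamma'$. Taking expectations in \eqref{eq:low} gives $b\le(e^\epsilon-1)(\gamma'+1/k)$, as claimed.

\medskip\noindent\emph{Part (b).}
Let $k=K-1$ and $s=\lceil An/k\rceil$, so that $s\le\min\{n,2An/k\}$. A uniform word of $[k]^n$ agrees with a given word in exactly $s$ places with probability at least
\[
\Big(\frac n{sk}\Big)^s\Big(1-\frac1k\Big)^n\ge(2A)^{-2An/k}e^{-2n/k}\ge e^{-3(An/k)\log(2A)}\ge d^{-1/2}.
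\]
The last step uses $k\ge2K/3$ and the hypothesis on $K\log d/n$. Moreover, $(d-1)d^{-1/2}\ge n^2-1>n\log k$. A union bound over $[k]^n$ shows that some list of $d-1$ words contains, for every $z\in[k]^n$, a word that agrees with $z$ in $s$ places.

Let $\D$ consist of the entries of this list and one further record $\bot$. At position $i$, the record $\bot$ sends a uniform element of $[k]$. A word sends its $i$th letter with probability $\frac12$, and a uniform element otherwise. All message probabilities lie in $[\frac1{2k},\frac{k+1}{2k}]$, so the process is $\epsilon_0$-LDP.

Given a decoy rule, choose $z_1,z_2,\dots$ in turn so that $\omega_i(z_i)\le1/k$. Then $\tilde R_i(z_i|\bot)\le1/k$ for every $i$. Some word $x\in\D$ has $\tilde R_i(z_i|x)\ge(1-\gamma)/2$ at $s$ positions. Lemma~\ref{lem:nec} with the triple $(\delta_x,\delta_\bot,\delta_\bot)$ gives $e^\epsilon n\ge sk(1-\gamma)/2\ge(1-\gamma)An/2$. \qed

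\subsection{Proof of Theorem \ref{thm:dist}}

For records sent in the clear, a different learning rule avoids the factor $\log d$.

\begin{lemma}\label{lem:barrier}
There is a decoy rule on $[k]$ with positive probabilities such that, for every $z\in[k]^m$ and $x\in[k]$,
\[
\sum_{i\le m:\,z_i=x}\frac1{\omega_i(x)}<2k+2m .
\]
\end{lemma}
\begin{proof}
Let $G_i(x)=2k+2i-\sum_{j\le i:\,z_j=x}1/\omega_j(x)$. We maintain $G_i>0$ and $\sum_x1/G_i(x)\le\frac12$. Both hold for $i=0$.

At step $i$, put $G=G_{i-1}+2$ and
\[
\theta=\sum_x\Big(\frac1{G_{i-1}(x)}-\frac1{G(x)}\Big)\ge2\sum_x\frac1{G(x)^2}.
\]
The numbers $1/G(x)+1/(\theta G(x)^2)$ sum to at most one. Let $\omega_i$ be any distribution that is at least as large at every $x$. If $z_i=x$, then
\[
G_i(x)=G(x)-\frac1{\omega_i(x)}\ge\frac{G(x)}{1+\theta G(x)}>0,
\]
so $1/G_i(x)\le1/G(x)+\theta$. At the other symbols, $G_i=G$. Hence $\sum_x1/G_i(x)\le\sum_x1/G_{i-1}(x)$. The lemma is the statement that $G_m>0$.
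\end{proof}

\noindent\emph{Upper bound.}
We may assume that $\epsilon n\ge8k$, since a constant error is trivial. Let $m=\lfloor\epsilon n/8\rfloor\ge k$. Each of the first $m$ users sends the true record with probability $\frac12$, and otherwise a decoy from Lemma~\ref{lem:barrier}. The rest are silent.

Then $b_i(x)=\one[z_i=x]/\omega_i(x)$ for $i\le m$, and every load is at most $4m\le\epsilon n/2$. By Theorem~\ref{thm:load}(a), the process is $\epsilon$-DP.

Let $\mu$ be the unknown distribution, and put $\hat\mu=\frac1m\sum_{i\le m}(2\delta_{z_i}-\omega_i)$. Given the past, each summand has mean $\mu$ and total variance at most $4$. Thus $\E\|\hat\mu-\mu\|_2^2\le4/m$, and $\E\|\hat\mu-\mu\|_1\le2\sqrt{k/m}$.

\medskip\noindent\emph{Lower bounds.}
We use Assouad's method. By discarding a symbol, we may assume that $k$ is even. For $0<\alpha\le\frac12$ and $v\in\{\pm1\}^{k/2}$, let
\[
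\mu_v(2j-1)=\frac{1+\alpha v_j}k,\qquad\mu_v(2j)=\frac{1-\alpha v_j}k .
\]
Let $P_v$ be the resulting transcript law. Lemma~\ref{lem:second} with $\mu=\mu_v$ gives $\E\sum_i(h_i(x)-1)^2\le T$ for all $x$. Here $T=8k\epsilon n$ in general, and $T=2\epsilon n$ for non-adaptive processes.

Let $v'$ be $v$ with coordinate $j$ reversed. The ratio $q_i=R_i(z_i|\mu_{v'})/R_i(z_i|\mu_v)$ is at least $\frac13$ and has conditional mean one under $P_v$. It satisfies
\[
|q_i-1|=\frac{2\alpha}k\,\big|h_i(2j-1)-h_i(2j)\big| .
\]
Since $-\log q\le1-q+3(1-q)^2$ for $q\ge\frac13$,
\[
\mathrm{KL}(P_v\|P_{v'})\le3\,\E\sum_i(q_i-1)^2\le\frac{48\alpha^2T}{k^2}.
\]
Take $\alpha=\min\{\frac12,k/(10\sqrt T)\}$. By Pinsker's inequality, $P_v$ and $P_{v'}$ are at total variation distance at most $\frac12$. For uniform $v$, every guess of $v_j$ is therefore wrong with probability at least $\frac14$.

Given an estimate $\hat\mu$, guess $v_j$ by the sign of $\hat\mu(2j-1)-\hat\mu(2j)$. Each wrong guess contributes at least $2\alpha/k$ to the $\ell_1$ error. The expected error is thus at least $\alpha/4$. The two values of $T$ give the two lower bounds. \qed

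\subsection{Proof of Theorem \ref{thm:hh}}

\emph{Upper bound.}
Let $\ell=\log(d/\xi)\ge1$. If $\epsilon n<900\ell$, the empty list is correct. Otherwise put $m=\lfloor\epsilon n/16\rfloor\ge\epsilon n/32$ and $p=\ell/m<1$.

All elements of $\D$ begin active. Each of the first $m$ users forms a set that contains each active element independently with probability $p$. The user then tosses a fair coin. On heads, the user adds the true record if it is active. The set is published. An element is retired once it has appeared in $\lceil6\ell\rceil\le7\ell$ messages. The other users are silent, and the output is the list of retired elements.

Let $\nu_i$ be the law of the set before the coin toss, and take $\kappa_i=\nu_i(z_i)/2$. Then $b_i(x)=\one[x\in z_i]/p$ if $x$ is active, and $b_i(x)=1$ if $x$ is retired. Every load is at most $7\ell/p+m=8m\le\epsilon n/2$. By Theorem~\ref{thm:load}(a), the process is $\epsilon$-DP.

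The number of appearances of an element held by nobody is dominated by a binomial variable with mean $\ell$. Such an element is retired with probability at most $2^{-6\ell}$. For an element with at least $900\ell/\epsilon$ holders, count the holders who are among the first $m$ users and toss heads. This count has mean at least $14\ell$, so it is below $7\ell$ with probability at most $e^{-14\ell/8}$. Both failure probabilities are at most $e^{-\ell}=\xi/d$, and a union bound over $\D$ completes the proof.

\medskip\noindent\emph{Central lower bound.}
Identify $\D$ with $[d]$, and let $X=(1,\dots,1)$. For $x\ne1$, let $E_x$ be the event that $x$ is the only listed element other than $1$. If $N$ records of $X$ are changed to $x$, then $E_x$ has probability at least $1-\xi$. Hence $P_X(E_x)\ge e^{-\epsilon N}(1-\xi)$. These $d-1$ events are disjoint, which gives the bound.

\medskip\noindent\emph{Non-adaptive lower bound.}
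We may assume that $q=16N/n\le1$. Compare independent records from $\delta_1$ with independent records from $(1-q)\delta_1+q\delta_2$. Element $2$ is listed with probability at most $\frac14$ in the first case, and with probability at least $\frac34(1-e^{-2})>0.6$ in the second. So the $\chi^2$ divergence of the second transcript law from the first is bounded below by a positive constant.

The messages are independent under both laws. By Lemma~\ref{lem:second} with $\mu=\delta_1$, this divergence is
\[
\prod_i\big(1+q^2\,\E(h_i(2)-1)^2\big)-1\le e^{2q^2\epsilon n}-1 .
\]
Therefore $q^2\epsilon n=\Omega(1)$, that is, $N=\Omega(\sqrt{n/\epsilon})$. \qed

\end{document}
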